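# A PARITY THEOREM IN SECOND-ORDER SYMMETRIC DUALITY FOR HOMOGENEOUS MULTIOBJECTIVE FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order symmetric dual multiobjective fractional programs whose data are smooth, even and homogeneous in each of two vector variables, and whose denominators have positive definite partial Hessians. Generalized convexity is replaced by a pointwise rank condition on the Hessians. We prove weak duality and the existence of a common properly efficient solution when both variables have odd dimension. We show that weak duality can fail whenever one of the dimensions is even. For one ratio we obtain a minimax theorem for nonconvex–nonconcave functions. Convex constraints and support functions are treated in all dimensions, under a hypothesis on the quadratic Taylor models.

## 1. Introduction

Symmetric dual programs go back to Dorn [8] and to Dantzig, Eisenberg and Cottle [5]. Chandra, Craven and Mond [4] treated fractional objectives, and Mond and Schechter [16] allowed support functions. Second-order duals are due to Mangasarian [13], and their symmetric forms to Mond [15] and Bector and Chandra [1]. Yang, Wang and Deng [19] considered several nondifferentiable ratios, and Ojha [17] proposed a second-order version of their pair. In this theory weak duality comes from convexity, or from a global substitute such as second-order pseudoinvexity. Strong duality requires in addition a nondegenerate Hessian. The minimax theorem of Sion [18] likewise rests on generalized convexity.

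We ask whether nondegeneracy, imposed at every point, can do the work of both assumptions. For ratios of smooth even homogeneous functions, with positive definite Hessians in the denominators, the answer depends only on the parity of the dimensions. The central fact concerns one ratio f/g on ℝⁿ. Suppose that the least eigenvalue of ∇²f(x) relative to ∇²g(x) is simple at every x ≠ 0.

- If n is odd, the second-order necessary condition is sufficient for global optimality, and the minimizer is unique up to scaling (Theorem 3.1).
- For every even n there is such a ratio with a local minimizer that is not global (Theorem 4.1).

Weak and strong symmetric duality in odd dimensions follow (Theorems 3.2 and 3.3). Our dual pair uses semidefinite Hessian constraints in place of the auxiliary vectors of [17].

The closest earlier results known to us come from other fields. Cai, Zhang, Bai and Li [3] proved uniqueness for general eigenvector-dependent eigenvalue problems when the spectral gap exceeds a Lipschitz constant. In our setting any positive gap suffices. Minguzzi [14] proved that, in dimension at least three, a 2-homogeneous function with everywhere Lorentzian Hessian is negative on exactly two convex cones. Beem [2] had found exceptions in the plane. This corresponds to one fixed number separating the two least eigenvalues at all points. When that number may vary with the point, every even dimension becomes exceptional and no odd one does.

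Proving uniqueness by counting indices is a classical device [7], as is obtaining saddle points from topological fixed point theorems [6]. In degree two, formula (6) below expresses the known quadratic convergence of the Jacobian eigenvector iteration [12].

## 2. Notations and preliminaries

Throughout, n, m ≥ 2 and e = (1,…,1)ᵀ ∈ ℝᵏ. For vectors, l ≤ L means that lᵢ ≦ Lᵢ for all i and l ≠ L. For symmetric matrices, ⪰ and ≻ denote the semidefinite and definite orders.

**Definition 2.1.** A function φ on ℝⁿ∖{0} is *even and homogeneous of degree d* if φ(tx) = |t|ᵈφ(x) for all t ≠ 0. We always take d > 1. If φ is C³, Euler's identities give

$$x^T\nabla\varphi=d\varphi,\qquad \nabla^2\varphi\,x=(d-1)\nabla\varphi,\qquad (\partial_\delta\nabla^2\varphi)\,x=(d-2)\nabla^2\varphi\,\delta, \tag{1}$$

where ∂_δ is the derivative in the direction δ.

**Definition 2.2.** Let f and g be C³, even and homogeneous of the same degree, with ∇²g ≻ 0. Then g > 0, and we put F = f/g. The *eigenvalues* μ₁(x) ≦ … ≦ μₙ(x) of (f,g) are the roots of det(∇²f(x) − μ∇²g(x)) = 0. We call x a *second-order point* if

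$$\nabla^2f(x)-F(x)\nabla^2g(x)\succeq0 .$$

A local minimizer x of F is a local minimizer of f − F(x)g, so it is a second-order point. At a second-order point, (1) shows that x lies in the kernel of the displayed matrix. Hence x is a second-order point exactly when it is an eigenvector for μ₁(x).

**Definition 2.3.** A feasible point of a vector minimization problem, with value l\*, is *efficient* if no feasible value satisfies l ≤ l\*. It is *properly efficient* if, in addition, there is M > 0 with the following property. Whenever a feasible value has lᵢ < lᵢ\*, some j satisfies lᵢ\* − lᵢ ≦ M(lⱼ − lⱼ\*). The inequalities are reversed for maximization.

We use three standard results [10, 11].

- *Poincaré–Hopf.* If a C¹ tangent field on an even-dimensional sphere has only nondegenerate zeros, the signs of its Jacobian determinants at these zeros add up to 2.
- *Lefschetz.* Every continuous self-map of a compact polyhedron with the rational homology of a point has a fixed point. This applies to products of boxes and even-dimensional real projective spaces.
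- *Thom.* If a submanifold of a jet space has codimension greater than the dimension of the base, the smooth functions whose jets avoid it are dense.

## 3. Symmetric duality

Let fᵢ, gᵢ (i = 1,…,k) be C³ functions of x ∈ ℝⁿ∖{0} and y ∈ ℝᵐ∖{0}. They are even and homogeneous of a common degree in x, and of a common degree in y. We assume ∇ₓₓgᵢ ≻ 0 and ∇ᵧᵧgᵢ ≻ 0. Fix λ > 0 with λᵀe = 1, and write

$$F_i=\frac{f_i}{g_i},\qquad G=\sum_{i=1}^k\lambda_ig_i,\qquad \Phi_l=\sum_{i=1}^k\lambda_i(f_i-l_ig_i).$$

Let Λ be the smallest box containing all values of (F₁,…,F_k). It is compact.

**Primal (MFP).** Minimize l = (l₁,…,l_k) subject to

$$F_i(x,y)=l_i\ \ (1\le i\le k),\qquad \nabla_y\Phi_l(x,y)=0,\qquad \nabla_{yy}\Phi_l(x,y)\preceq0. \tag{2}$$

**Dual (MFD).** Maximize L = (L₁,…,L_k) subject to

$$F_i(u,v)=L_i\ \ (1\le i\le k),\qquad \nabla_x\Phi_L(u,v)=0,\qquad \nabla_{xx}\Phi_L(u,v)\succeq0. \tag{3}$$

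Exchanging the variables and changing the signs of the fᵢ exchanges the two programs. Our hypothesis is the following rank condition.

**(R)** For all x, y and all l ∈ Λ + ℝe,

$$\nabla_{xx}\Phi_l\succeq0\ \Rightarrow\ \operatorname{rank}\nabla_{xx}\Phi_l\ge n-1,\qquad \nabla_{yy}\Phi_l\preceq0\ \Rightarrow\ \operatorname{rank}\nabla_{yy}\Phi_l\ge m-1 .$$

Since Φ_{l+te} = Φ_l − tG, condition (R) says that, for l ∈ Λ, the least eigenvalues of

$$\big(\Phi_l(\cdot,y),\,G(\cdot,y)\big)\quad\text{and}\quad\big(-\Phi_l(x,\cdot),\,G(x,\cdot)\big) \tag{4}$$

are everywhere simple.

**Theorem 3.1.** *Let n be odd and let f, g be as in Definition 2.2. Suppose that, for some j, the eigenvalue μⱼ(x) is simple at every x ≠ 0. Then, up to scaling, exactly one x is an eigenvector for μⱼ(x). If j = 1, then F has exactly one second-order point up to scaling, and this point is its global minimizer.*

**Proof.** The sphere Sⁿ⁻¹ is simply connected, so μⱼ has a C¹ field ν of Euclidean unit eigenvectors on it. Consider the tangent field

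$$V(x)=\nu(x)-(\nu(x)^Tx)\,x .$$

Its zeros are the unit vectors that we wish to count.

Let x be a zero, so that ν(x) = σx with σ = ±1. Put N = ∇²f(x) − μⱼ(x)∇²g(x). Its kernel is ℝx. Differentiate (∇²f − μⱼ∇²g)ν = 0 at x in a direction δ ⊥ x. By the last identity in (1),

$$N\big(\partial_\delta\nu+\sigma(d-2)\delta\big)=\sigma(\partial_\delta\mu_j)\,\nabla^2g(x)\,x . \tag{5}$$

Multiplying by xᵀ gives ∂_δμⱼ = 0. The vector in parentheses therefore lies in ℝx. It is also orthogonal to x, because |ν| = 1. Hence

$$\partial_\delta\nu=-\sigma(d-2)\delta,\qquad \partial_\delta V=-\sigma(d-1)\delta . \tag{6}$$

The Jacobian determinant of V at x is (−σ(d−1))ⁿ⁻¹. This is positive because n − 1 is even. By the Poincaré–Hopf theorem, V has exactly two zeros. They are antipodal, since f and g are even.

For j = 1 the zeros are the second-order points, and a global minimizer is one of them. ∎

**Theorem 3.2 (Weak Duality).** *Let n and m be odd, and assume (R). If (x,y,l) is feasible for (MFP) and (u,v,L) is feasible for (MFD), then*

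$$\sum_{i=1}^k\lambda_i\,g_i(x,v)\,(l_i-L_i)\geqq0 . \tag{7}$$

*In particular, l ≤ L is impossible.*

**Proof.** By (3), u is a second-order point of Φ_L(·,v)/G(·,v), with value zero. By (4) and Theorem 3.1 it is a global minimizer, so Φ_L(x,v) ≧ 0. In the same way (2) gives Φ_l(x,v) ≦ 0. Subtracting gives (7). ∎

**Theorem 3.3 (Strong Duality).** *Let n and m be odd, and assume (R). Then some (x\*,y\*,l\*) is feasible and properly efficient for both (MFP) and (MFD). It satisfies*

$$\Phi_{l^*}(x^*,y)\leqq0\leqq\Phi_{l^*}(x,y^*)\qquad\text{for all }x,y. \tag{8}$$

*If k = 1, it is the only optimal solution of either program, up to scaling of x\* and y\*.*

**Proof.** Let l ∈ Λ. By Theorem 3.1, Φ_l(·,y)/G(·,y) has a unique minimizer ξ(y,l) ∈ ℝPⁿ⁻¹. Likewise Φ_l(x,·)/G(x,·) has a unique maximizer η(x,l) ∈ ℝPᵐ⁻¹. Uniqueness and compactness make ξ and η continuous. By the Lefschetz theorem, the map

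$$(x,y,l)\mapsto\big(\xi(y,l),\ \eta(x,l),\ (F_i(x,y))_{i=1}^k\big)$$

of ℝPⁿ⁻¹ × ℝPᵐ⁻¹ × Λ has a fixed point (x\*,y\*,l\*). There Φ_{l\*}(x\*,y\*) = 0, which gives (8). The first- and second-order necessary conditions applied to (8) give (2) and (3).

Let (x,y,l) be primal feasible, and normalize |x| = |y\*| = 1. By (7), Σwᵢ(lᵢ − lᵢ\*) ≧ 0, where the numbers wᵢ = λᵢgᵢ(x,y\*) lie in a fixed interval [a,b] with a > 0. If lᵢ < lᵢ\*, then k ≥ 2 and some j ≠ i satisfies

$$l_i^*-l_i\leqq(k-1)\frac ba\,(l_j-l_j^*).$$

This proves efficiency and proper efficiency. The dual is treated in the same way.

Let k = 1 and let (x,y,l\*) be primal optimal. The proof of Theorem 3.2 gives Φ_{l\*}(x,y\*) ≦ 0. By (8) and the uniqueness of the minimizer, x = x\* up to scaling. Uniqueness of the maximizer then gives y = y\* up to scaling. The dual case is symmetric. ∎

**Remark.** By (4) and compactness, (R) persists under perturbations of the data that are C²-small on the unit spheres. The second-order constraints cannot be omitted. Without them, for k = 1, a global minimizer of F₁ is primal feasible and a global maximizer is dual feasible. Thus first-order weak duality fails for every nonconstant ratio in our class. For k > 1 we do not claim that every efficient solution is common to both programs.

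## 4. Even dimensions

**Theorem 4.1.** *For every even n there is a C^∞ function f on ℝⁿ∖{0}, even and homogeneous of degree six, with the following properties. The least eigenvalue of (f,|x|⁶) is everywhere simple, and f/|x|⁶ has a local minimizer that is not global.*

The function Re z⁶ on ℂ × ℝⁿ⁻² has three pairs of minimizers on the sphere. Its least eigenvalue is simple except where z = 0. We repair it there by turning the least eigenvector along an odd-dimensional sphere.

Let Hess denote the Riemannian Hessian on a unit sphere. For functions on the sphere define

$$\mathcal Hh=\operatorname{Hess}h+hI,\qquad \mathcal BF=\begin{pmatrix}0&\sqrt5\,\nabla F^T\\ \sqrt5\,\nabla F&\operatorname{Hess}F\end{pmatrix}.$$

The operator 𝓗h is the Euclidean Hessian of the positively 1-homogeneous extension of h, restricted to the tangent space.

The operator 𝓑F acts on the sum of the radial line and the tangent space. In this splitting, for f = |x|⁶F and g = |x|⁶ at |x| = 1,

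$$\nabla^2f=\begin{pmatrix}30F&5\nabla F^T\\5\nabla F&\operatorname{Hess}F+6FI\end{pmatrix},\qquad\nabla^2g=\begin{pmatrix}30&0\\0&6I\end{pmatrix}.$$

So the eigenvalues of (f,g) are those of FI + 𝓑F/6. The eigenvectors correspond after rescaling their radial components.

We call a point a *multiple point* of an operator field if its least eigenvalue there is multiple. The set of multiple points is closed. The first lemma removes such points. Its function Q is an escape function of the kind used in [9].

**Lemma 4.2.** *Let 𝓛 be 𝓗 or 𝓑, let F be smooth on the sphere, and let U be open. Suppose that the set K of multiple points of 𝓛F in U is compact. Let X be a smooth nowhere zero tangent field on U, and let χ be a smooth function on U with Xχ = 0. Assume that*

- *(a) X is an eigenvector of 𝓛F throughout U;*
- *(b) on K, the least eigenspace is spanned by X and a unit vector v ⊥ X whose tangential part v̄ satisfies dχ(v̄) ≠ 0 and Hess χ(v̄,X) = 0;*
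- *(c) K contains no complete orbit of X.*

*Then an arbitrarily C^∞-small perturbation of F, supported in U, has no multiple point in U.*

**Proof.** Extend X from a neighbourhood of K to the sphere, and let φₜ be its flow. A forward orbit contained in K would have a complete orbit in its limit set. By (c) and compactness, there is T such that every orbit starting in K leaves K before time T.

Choose a smooth σ ≧ 0 whose zero set is K, and put

$$Q(p)=\int_0^T(T-t)\,\sigma(\phi_tp)\,dt .$$

Integration by parts gives XQ = ∫₀ᵀσ(φₜp)dt > 0 on K.

Let ψ have compact support in U and equal e^{Rχ}Q near K. By (b) and Xχ = 0, uniformly on K as R → ∞,

$$\langle(\mathcal L\psi)v,X\rangle=e^{R\chi}\big(R\,d\chi(\bar v)\,XQ+O(1)\big).$$

Fix R so large that this never vanishes on K.

Suppose that 𝓛(F + ηψ) has a multiple point p_η ∈ U for a sequence η ↓ 0. These points lie in the support of ψ, so we may assume that p_η → p ∈ K. The least eigenspace at p_η contains a unit vector v_η ⊥ X. Take the inner product of its eigenvalue equation with X and use (a). This gives ⟨(𝓛ψ)v_η,X⟩ = 0. A subsequence of v_η converges to ±v, a contradiction. ∎

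Call a smooth function h on a sphere *admissible* if the least eigenvalue μ_h of 𝓗h is everywhere simple, has a unit eigenvector field X_h, and is nonconstant on every orbit of X_h.

**Lemma 4.3.** *Every sphere of odd dimension q carries an admissible function.*

**Proof.** On S¹ take h₁(θ) = cos 2θ.

Suppose that h is admissible on S^q. Write the points of S^{q+2} as (s₁cos t, s₂sin t), where s₁ ∈ S¹, s₂ ∈ S^q and 0 ≦ t ≦ π/2. Put c = cos 2t and h₀ = 1 − c². The eigenvalues of Hess h₀ in the directions of t, S¹ and S^q are respectively

$$8(2c^2-1),\qquad-4c(1-c),\qquad4c(1+c).$$

The first is strictly least for |c| < 2/3, the second for c > 2/3, and the third for c < −2/3. At c = ±2/3 only two of the three numbers coincide.

Let β be a smooth cutoff, equal to 0 on c ≦ 0 and to 1 on c ≧ 1/2. For small κ > 0 consider

$$h_0+\kappa\beta(c)\cos t\;h_1(s_1)+\kappa\beta(-c)\sin t\;h(s_2).$$

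It has no multiple point with |c| ≦ 1/2.

On c < −1/2, the added term is the restriction of a positively 1-homogeneous function of the last q + 1 coordinates. Its only effect on 𝓗h₀ is to add κ𝓗h/sin t to the S^q block. The multiple points in this region are therefore given by

$$8(2c^2-1)-4c(1+c)=\kappa\,\mu_h(s_2)/\sin t .$$

They form a compact subset of −1 < c < −1/2, on which the least eigenspace is spanned by ∂ₜ and X_h. This set contains no complete orbit of X_h, because t is constant on such an orbit and μ_h is not. Lemma 4.2 with χ = t removes these points. The region c > 1/2 is treated in the same way, using h₁.

We now have a function h̃ with no multiple points. Its least eigenvalue μ has a unit eigenvector field X, since S^{q+2} is simply connected. Differentiating the eigenvalue gives, for j ≥ 1,

$$X^j\mu=\nabla^{j+2}\tilde h(X,\dots,X)+\text{terms depending on the }(j+1)\text{-jet of }\tilde h .$$

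Among jets with simple least eigenvalue, the equations Xμ = … = X^{q+3}μ = 0 thus define a submanifold of codimension q + 3. By Thom's theorem, a small perturbation of h̃ avoids it. That perturbation is admissible. ∎

Next we need a function on the plane ℂ = ℝ². Put

$$P(\zeta)=\frac{\zeta^6}{30}-\frac{\zeta^4}{6}+\frac{\zeta^2}{2},\qquad\chi(\zeta)=\operatorname{Im}\big((\zeta-1)^2\big).$$

Then P″ = (ζ² − 1)² and P′(1) = 8/15.

**Lemma 4.4.** *There are a closed disc Δ centred at 1, not containing 0, and a smooth even function Ω equal to Re P outside Δ ∪ (−Δ), such that*

- *(i) wherever ∇²Ω has a negative eigenvalue, its eigenvalues are distinct;*
- *(ii) the set J = {∇²Ω ⪰ 0} lies in the interior of Δ ∪ (−Δ);*
- *(iii) on Δ we have ∂Ω/∂(Re ζ) > 0 and 5|∇Ω|² < 3ζ·∇Ω;*
- *(iv) on J ∩ Δ, every unit vector a with dχ(a) = 0 satisfies aᵀ∇²Ω a > 3.*

**Proof.** The Hessian of Re P has negative determinant except at ±1. Write ζ − 1 = re^{iθ}. Then

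$$\operatorname{Re}P=\ell+\tfrac13r^4\cos4\theta+O(r^5),$$

where ℓ is affine with gradient (8/15, 0).

Let Δ = {r ≦ 2r₀} with r₀ small, and cut off the remainder on r₀ ≦ r ≦ 2r₀. This changes the Hessian by O(r³), so its determinant stays negative. For r ≦ r₀ put τ = log r and

$$\Omega=\ell+r^2\big(A(\tau)\cos4\theta+M(\tau)\big).$$

In the polar frame its Hessian has the entries

$$H_{11}=(A''+3A'+2A)\cos4\theta+M''+3M'+2M,$$

$$H_{22}=(A'-14A)\cos4\theta+M'+2M,\qquad H_{12}=-4(A'+A)\sin4\theta .$$

We choose A and M smoothly in three stages, as τ decreases.

*First stage.* Keep M = 0 and take A = e^α from e^{2τ}/3 to the constant 1, with

$$\alpha\leqq0,\qquad-\tfrac12\leqq\alpha'\leqq2,\qquad|\alpha''|\leqq\tfrac12 .$$

To do so, move α′ slowly from 2 to −1/2, keep it there for a suitable time, and move it slowly to 0. In this stage A″ + 3A′ + 2A > 0, A′ − 14A < 0 and A′ + A > 0. Hence the determinant is negative.

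*Second stage.* Keep A = 1 and raise M from 0 to a constant M₀, with |M″| + 2|M′| ≦ 1. The kernel of dχ is spanned by a = (cos 2θ, −sin 2θ). If a′ is a perpendicular unit vector, then

$$a^THa-a'^THa'=16\cos^24\theta+8\sin^24\theta+(M''+2M')\cos4\theta\geqq7 .$$

This gives (i) and (iv) in this stage.

*Third stage.* Keep M = M₀ and lower A to 0 by a fixed profile on an interval of length one. For a sufficiently large absolute constant M₀, we have ∇²Ω ≻ 3I here and at all smaller radii. Near r = 0 the function is ℓ + M₀r², so it is smooth.

The functions A, A′, M and M′ have bounds independent of r₀. Therefore ∇Ω = (8/15, 0) + O(r₀) on Δ. Since 5·8/15 < 3, property (iii) holds for small r₀. Finally, define Ω on −Δ by evenness. ∎

**Proof of Theorem 4.1.** It suffices to find an even smooth F on the sphere, with at least two pairs of local minimizers, such that 𝓑F has no multiple point. Its local minimizers are then nondegenerate. If they all have the same value, we add a small even bump function that is constant near one pair and zero near another.

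For n = 2 take f = Re z⁶. Its Hessian has exactly one negative eigenvalue, so μ₁ is simple.

Let n ≥ 4 and q = n − 3. Write x = (z,b) ∈ ℂ × ℝⁿ⁻², and put ρ = |b|, g = |x|⁶ and

$$f_\varepsilon=(\varepsilon\rho)^6\,\Omega(\zeta),\qquad\zeta=\frac z{\varepsilon\rho}.$$

Near ρ = 0, z ≠ 0, this is a polynomial, so f_ε is smooth away from the origin. It is even. As ε → 0, its restriction F to the sphere tends uniformly to Re z⁶/30. For small ε, F and its sufficiently small even perturbations therefore have at least three pairs of local minimizers.

Let U be the part of the sphere where ζ lies in the interior of Δ. Call a vector *vertical* if it is tangent to the sphere S^q on which z and ρ are constant. Call it *horizontal* if it is orthogonal to that sphere. Regard χ(ζ) as a function of x.

*Step 1: for small ε, all multiple points lie in U ∪ (−U).*

Consider multiple points along a sequence ε → 0, and put s = max(|z|, ε). All second derivatives of f_ε involving b are O(εs⁴). After passing to a subsequence, the points converge and

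$$s^{-4}\nabla^2f_\varepsilon\to\operatorname{diag}(Z,0),$$

where Z is a 2 × 2 matrix. The least eigenvalue of this limit, relative to the limit of ∇²g, is multiple.

If |z|/ε → ∞, then Z is traceless and nonzero. The limit has exactly one negative eigenvalue, which is impossible.

We may therefore assume that z → 0 and ζ → ζ₀. Then Z is a positive multiple of ∇²Ω(ζ₀), and the limit of ∇²g is block diagonal with z-block 6I. By Lemma 4.4(i), Z has no negative eigenvalue. Hence ζ₀ ∈ J, and (ii) proves the claim. The least eigenvalue of the limit is zero, so we also obtain

$$\mu_1=o(\varepsilon^4). \tag{9}$$

*Step 2: for small ε, at a multiple point in U, every nonzero horizontal least eigenvector v has dχ(v) ≠ 0.*

Suppose that this fails along a sequence as in Step 1. Treat μ₁ as a constant, and write

$$f_\varepsilon-\mu_1g=(\varepsilon\rho)^6W(\zeta),\qquad W=\Omega-\mu_1\varepsilon^{-6}(1+\varepsilon^2|\zeta|^2)^3 .$$

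By (9), ∇W → ∇Ω(ζ₀) and ∇²W → ∇²Ω(ζ₀).

The matrix N = ∇²(f_ε − μ₁g) is positive semidefinite. On vertical vectors it acts as the scalar ε⁶ρ⁴(6W − ζ·∇W). Together with (iii), this gives

$$6W\geqq\zeta\cdot\nabla W>0 .$$

For a horizontal vector v put α = dρ(v)/ρ and a = dζ(v). Differentiating twice along v, and then minimizing over α, we obtain

$$(\varepsilon\rho)^{-6}v^TNv=30W\alpha^2+10\alpha\,\nabla W\cdot a+a^T\nabla^2W\,a\ \geqq\ a^T\nabla^2W\,a-\frac{5|\nabla W|^2}{\zeta\cdot\nabla W}\,|a|^2 .$$

If a ≠ 0 and dχ(a) = 0, the right side is eventually positive by (iii) and (iv). If a = 0, the middle expression is 30Wα² > 0. Both cases contradict Nv = 0.

*Step 3: splitting the vertical eigenvalue.*

Use the spherical coordinates

$$\operatorname{Im}z=\sin\gamma,\qquad\operatorname{Re}z=\cos\gamma\sin t,\qquad b=(\cos\gamma\cos t)\,p,\quad p\in S^q .$$

Then F = F̂(γ,t) and χ = χ̂(γ,t). On the closure of U,

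$$\hat F_t=\varepsilon^5\big(\partial\Omega/\partial(\operatorname{Re}\zeta)+O(\varepsilon)\big)>0$$

for small ε. Fix ε so that this inequality and Steps 1 and 2 hold.

The coordinate t is the signed distance from the equator of the sphere S^{q+1} = {(sin t, p cos t)}. Since q is odd, Lemma 4.3 gives an admissible h on S^q. Let t_κ be the signed distance from the hypersurface Σ_κ = {t = −κh(p)}. Near the equator,

$$t_\kappa=t+\kappa h+O(\kappa^2)$$

in C^∞. Since Hess t = −tan t·I along the parallels, the restriction of Hess t_κ to Σ_κ is κ𝓗h + O(κ²).

For small κ > 0 its least eigenvalue c_κ is therefore simple. Let X be its unit eigenvector field near X_h. The function c_κ is nonconstant on every orbit of X. Otherwise, letting κ → 0 would give an orbit of X_h on which μ_h is constant.

Extend X to the parallel hypersurfaces by normal coordinates, and let it be independent of γ. On these hypersurfaces the principal directions are unchanged, and an eigenvalue c becomes tan(arctan c − t_κ). This is strictly increasing in c.

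By a fixed cutoff supported in U, replace F by a function F_κ that equals F̂(γ,t_κ) on a neighbourhood U′ of the multiple points in U. Put χ_κ = χ̂(γ,t_κ). Now call a vector horizontal if it lies in the span of the radial direction, ∇γ and ∇t_κ, and vertical if it is orthogonal to that span.

The metric of Sⁿ⁻¹ is dγ² + cos²γ times the metric of S^{q+1}, and t_κ has unit gradient on S^{q+1}. Consequently the Hessian of any function of (γ,t_κ) has no mixed horizontal–vertical terms. On U′, the eigenvalues of the horizontal block of 𝓑F_κ depend only on (γ,t_κ). Its vertical block is

$$\frac{\hat F_t}{\cos^2\gamma}\operatorname{Hess}_{S^{q+1}}t_\kappa-\hat F_\gamma\tan\gamma\;I . \tag{10}$$

Since F̂ₜ > 0, the least eigenvalue of (10) is simple, with eigenvector X.

*Step 4: removing the remaining multiple points.*

For small κ, the set K of multiple points of 𝓑F_κ in U is a compact subset of U′. On K, no nonzero horizontal least eigenvector is annihilated by dχ_κ. A failure of either statement along a sequence κ → 0 would contradict the choice of U′ or Step 2.

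Thus the horizontal part of the least eigenspace has dimension at most one on K. By Step 3, so does the vertical part. The eigenspace is therefore spanned by X and one horizontal vector. This verifies (a) and (b) of Lemma 4.2 on U′, with χ_κ in place of χ.

Along an orbit of X, both γ and t_κ are constant. The horizontal eigenvalues are then constant, whereas the least eigenvalue of (10) is not. No complete orbit lies in K, so (c) holds.

Lemma 4.2 removes all multiple points in U. Making the antipodal changes in −U gives an even function with no multiple points. ∎

**Corollary 4.5.** *Fix k and λ. Weak duality holds for all data of Section 3 satisfying (R) if and only if n and m are both odd. If n = m is even, there are also data satisfying (R) for which the two programs have no common objective value.*

**Proof.** Sufficiency is Theorem 3.2. For necessity we may assume by symmetry that n is even. Take the ratio F from Theorem 4.1, with a global minimizer x\* and a nonglobal local minimizer u. Let all k ratios be

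$$F(x)+\frac{y_1^2}{|y|^2},$$

written with denominator |x|⁶|y|². Condition (R) holds. With y = (1,0,…,0), the point (x\*,y) is primal feasible and (u,y) is dual feasible. The dual value is strictly larger in every component.

If n = m is even, choose an orthogonal skew-symmetric matrix B, and let all ratios be

$$\frac{(x^Ty)^2-(x^TBy)^2}{|x|^2|y|^2}.$$

In each variable the extreme eigenvalues are −1 and 1, and both are simple, so (R) holds. Every primal value is e and every dual value is −e. ∎

## 5. Special cases and nondifferentiable programs

**(i) A minimax theorem.** Let k = 1, let n and m be odd, and assume (R). Then (8) gives

$$\min_{x\ne0}\max_{y\ne0}\frac{f_1(x,y)}{g_1(x,y)}=\max_{y\ne0}\min_{x\ne0}\frac{f_1(x,y)}{g_1(x,y)} .$$

**(ii) A nonlinear spectral theorem.** Let n be odd, let f, g be as in Definition 2.2, and suppose that all eigenvalues are everywhere simple. By (1) and Theorem 3.1, the problem ∇f(x) = μ∇g(x) has exactly n solutions up to scaling. At the jth solution ∇²F = (∇²f − μⱼ∇²g)/g. It is therefore a nondegenerate critical point of F on the sphere, of Morse index j − 1. For a form f of even degree d and g = |x|ᵈ, this counts the real eigenvectors of the associated symmetric tensor.

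**(iii) Constraints and support functions.** Let 𝒳 ⊂ ℝⁿ and 𝒴 ⊂ ℝᵐ be compact convex sets, each with more than one point. Let fᵢ and gᵢ now be arbitrary C² functions near 𝒳 × 𝒴. As in [17, 19], consider

$$F_i=\frac{f_i(x,y)+S(x|C_i)-S(y|D_i)}{g_i(x,y)-S(x|E_i)+S(y|H_i)},$$

where S(·|C) is the support function of a nonempty compact convex set C. Assume that the denominators are positive, and form Φ_l and Λ from these numerators and denominators.

For a continuous function φ on 𝒳 or 𝒴 put

$$D^2(\varphi,u)=\liminf_{x\to u}\frac{\varphi(x)-\varphi(u)}{|x-u|^2},$$

with x restricted to that set. Replace the derivative constraints in (2) by D²(−Φ_l(x,·),y) ≧ 0, and those in (3) by D²(Φ_L(·,v),u) ≧ 0.

Call φ *regular* if exactly one point u has D²(φ,u) ≧ 0, and the inequality is strict there. The *model* M_u of Φ_l(·,y) is obtained by replacing its smooth part by the quadratic Taylor polynomial at u. The support functions are retained. Models of −Φ_l(x,·) are defined in the same way.

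**Theorem 5.1.** *Suppose that all these models are regular, for all base points and all l ∈ Λ. Then, in any dimensions, weak duality holds and the two programs have a common properly efficient solution.*

**Proof.** Fix φ = Φ_l(·,y). Each model M_u has a unique minimizer T(u), so T is continuous. Since φ(x) − M_u(x) = o(|x − u|²), regularity shows that D²(φ,u) ≧ 0 exactly when T(u) = u.

Let u\* be a fixed point. By regularity and compactness there is c > 0 such that

$$M_{u^*}(x)-M_{u^*}(u^*)\geqq c|x-u^*|^2\qquad(x\in\mathcal X).$$

As u → u\*, the quadratic polynomial M_u − M_{u\*} has Hessian o(1), and its gradient at u\* is o(|u − u\*|). The inequality M_u(T(u)) ≦ M_u(u\*) therefore gives

$$|T(u)-u^*|=o(|u-u^*|).$$

Let Π be the nearest-point projection onto 𝒳. By this estimate, every zero of id − T∘Π is isolated and has local degree one. Its Brouwer degree on a large ball is one, so it has exactly one zero. That zero must be the global minimizer of φ.

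The same argument applies to −Φ_l(x,·). The proofs of Theorems 3.2 and 3.3 now carry over, with the full denominators in (7). We take ξ and η to be the minimizer and maximizer of Φ_l itself, and apply Brouwer's theorem on 𝒳 × 𝒴 × Λ. ∎
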